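\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tn}[1]{\Vert #1 \Vert_{\tr}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\Gb}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Length of the Exponentiated Gradient Search Arc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A line search for the exponentiated gradient (EG) method explores a curve of density matrices, parametrized by the step size.
We ask how long this curve can be in the trace norm.
Let $d$ be the dimension, and let the eigenvalues of the current iterate be at least $e^{-\Lambda}$.
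On the probability simplex, the length is at most $2\min\{d-1,\Lambda\}$.
For density matrices, we prove that the worst-case length is of exact order $\sqrt{d\Lambda/\log(2d/\Lambda)}$ whenever $2\log d\le\Lambda\le d$.
For a polynomially conditioned iterate, non-commutativity therefore raises the length from $O(\log d)$ to $\Theta(\sqrt d)$.
With no restriction on the iterate, the worst-case length is $(\kappa+o(1))d^2$ for a constant $\kappa\in[\pi/4,\,1+\pi/\sqrt2]$.
As an application, the step sizes accepted by the Armijo rule can form $\Omega(d^2)$ disjoint intervals for a quantum state tomography loss with three terms.
\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

Let $\mathcal D$ be the set of positive semi-definite matrices in $\mathbb C^{d\times d}$ of unit trace, $d\ge2$, and let $f$ be a differentiable convex loss.
At a non-singular $\rho\in\mathcal D$ with gradient $G=f'(\rho)$, the exponentiated gradient (EG) method \cite{KW,TRW} moves to a point of the curve
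\begin{equation}
\rho(\alpha):=\frac{\exp(\log\rho-\alpha G)}{\tr\exp(\log\rho-\alpha G)},\qquad\alpha\ge0. \label{eq_arc}
\end{equation}
We call this curve the \emph{search arc}.
Given $\tau\in(0,1)$, the Armijo rule backtracks along the arc until
\begin{equation}
f(\rho(\alpha))\le f(\rho)+\tau\ip{G,\rho(\alpha)-\rho}. \label{eq_armijo}
\end{equation}
Every Hermitian $G$ is the gradient of a linear loss, so we regard $\rho$ and $G$ as the data.
Our goal is to determine how large the trace-norm length
\[
\ell(\rho,G):=\int_0^\infty\tn{\dot\rho(\alpha)}\du\alpha
\]
can be.
The case where $\rho$ and $G$ commute is that of the probability simplex.

\subsection{Motivation}

Gafni and Bertsekas \cite{GB} analyzed the projected gradient method through a monotonicity property of its search arc.
Li and Cevher \cite{LC17} carried this approach over to the EG method.
They studied the log-partition function
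\[
\varphi(\alpha):=\log\tr\exp(\log\rho-\alpha G),
\]
and their local Peierls--Bogoliubov inequality controls the relative entropy between $\rho(\alpha)$ and $\rho$; see also \cite{LC19}.
Such results say how fast the arc leaves $\rho$, and they read the same for vectors and for matrices.
They do not say how much the arc wanders.

The length measures this, and it has two direct interpretations.
First, if $f$ is $1$-Lipschitz in the trace norm along the arc, then $\ell(\rho,G)$ bounds the total variation of $\alpha\mapsto f(\rho(\alpha))$, the function that a line search examines.
Second, for the linear loss $\ip{G,\cdot}$, the condition \eqref{eq_armijo} accepts every step size.
The EG iterates with trial step $\alpha$ are then $\rho_k=\rho(k\alpha)$.
Their total movement $\sum_k\tn{\rho_{k+1}-\rho_k}$ is at most $\ell(\rho,G)$, and tends to it as $\alpha\downarrow0$.

Why not read the length off $\varphi$?
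It is true that $\tn{\dot\rho}\le\sqrt{\varphi''}$, but this estimate does not even show that $\ell$ is bounded for $d=2$.
Let $\sigma_x,\sigma_z$ be Pauli matrices, and take $\rho\propto\exp(-\theta\sigma_x)$ and $G=\theta\sigma_z$ with $\theta>0$.
Up to a constant, $\varphi(\alpha)=\log\cosh(\theta\sqrt{1+\alpha^2})$.
Hence $\varphi''(\alpha)\ge\theta\tanh(\theta)(1+\alpha^2)^{-3/2}$, and $\int\sqrt{\varphi''}\to\infty$ as $\theta\to\infty$.

\subsection{Our Contribution}

The answer depends on the dimension and on the conditioning of $\rho$.

\begin{definition}
For $\Lambda\ge\log d$, let $L(d,\Lambda)$ be the supremum of $\ell(\rho,G)$ over all Hermitian $G$ and all $\rho\in\mathcal D$ with $\lambda_{\min}(\rho)\ge e^{-\Lambda}$.
Let $L(d):=\sup_\Lambda L(d,\Lambda)$.
\end{definition}

Moderate values of $\Lambda$ arise naturally.
If the EG method starts at $I/d$, then its $k$-th iterate admits $\Lambda=\log d+\sum_{j<k}\alpha_j\Delta_j$, where $\alpha_j$ is the $j$-th step size and $\Delta_j$ is the difference between the extreme eigenvalues of the $j$-th gradient.

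\begin{theorem}\label{thm_main}
The length of the search arc has the following properties.
\begin{enumerate}
\item If $\rho$ and $G$ commute and $\lambda_{\min}(\rho)\ge e^{-\Lambda}$, then $\ell(\rho,G)\le2\min\{d-1,\Lambda\}$.
\item If $d\ge64$ and $2\log d\le\Lambda\le d$, then
\[
\frac1{50}\sqrt{\frac{d\Lambda}{\log(2d/\Lambda)}}\le L(d,\Lambda)\le100\sqrt{\frac{d\Lambda}{\log(2d/\Lambda)}}.
\]
\item For every $\Lambda\ge\log d$, one has $L(d,\Lambda)\le17\sqrt{d\Lambda\log(2+\Lambda)}$.
\item For every $d$, one has $L(d)\le(1+\pi/\sqrt2)\,d(d-1)$.
\item The limit $\kappa:=\lim_{d\to\infty}L(d)/d^2$ exists, equals $\sup_{m\ge2}L(m)/m^2$, and is at least $\pi/4$.
\end{enumerate}
\end{theorem}

Statement 1 is elementary and serves as the benchmark.
Statement 2 is the main result.
For fixed $p\ge2$ and $\lambda_{\min}(\rho)\ge d^{-p}$, it gives a worst-case length of $\Theta(\sqrt d)$, whereas a commutative arc has length at most $2p\log d$.
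None of the upper bounds involves the size or the spectral gaps of $G$.

Statement 5 rests on a replication principle: any arc in dimension $m$ can be retraced $(k-2)^2$ times, to arbitrary accuracy, by a single arc in dimension $mk$, for even $k\ge4$.
By Statement 3, an arc of quadratic length requires $\Lambda=\Omega(d^3/\log d)$.
We do not determine the value of $\kappa$, nor the order of $L(d,\Lambda)$ in the whole range $\Lambda>d$.

Section \ref{sec_proof} proves Theorem \ref{thm_main}.
Section \ref{sec_qst} applies the replication principle to the Armijo rule, and Section \ref{sec_history} discusses related results and the origin of our tools.

\subsection{Notations}

We write $\norm{\cdot}$, $\norm{\cdot}_F$, and $\tn{\cdot}$ for the operator, Frobenius, and trace norms, and $\ip{X,Y}:=\tr(X^HY)$.
Inequalities between Hermitian matrices refer to the positive semi-definite order, and $X_+$ is the positive part of $X$.
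A dot denotes differentiation in $\alpha$, and $T_n$ is the Chebyshev polynomial of degree $n$.

For Hermitian $H$, put $\Gb(H):=e^{-H}/\tr e^{-H}$.
For Hermitian $A,B$ and real $\alpha_0$, the curve $\alpha\mapsto\Gb(A+\alpha B)$, $\alpha\ge\alpha_0$, is a search arc up to a shift of the parameter.
We will use that the length of a curve is the supremum of the lengths of its inscribed polygons.

\section{Proof of Theorem \ref{thm_main}}\label{sec_proof}

Section \ref{sec_prelim} collects basic facts.
Section \ref{sec_resolvent} proves the resolvent estimates behind Statements 2 and 3, and Section \ref{sec_replication} proves the replication principle.
The five statements are established in Section \ref{sec_main}.

\subsection{Preliminaries}\label{sec_prelim}

Adding a multiple of $I$ to $G$ does not change the arc.
In all upper bounds we therefore assume $\lambda_{\min}(G)=0$, and we let $\Lambda$ satisfy $\lambda_{\min}(\rho)\ge e^{-\Lambda}$.
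Define
\[
b(\alpha):=-\varphi'(\alpha)=\tr(G\rho(\alpha))\ge0.
\]
For a fixed $\alpha$, write $\sigma:=\rho(\alpha)$, with eigenvalues $p_1,\dots,p_d$, and set
\[
J(Z):=\int_0^1\sigma^{1-s}Z\sigma^s\du s.
\]
In an eigenbasis of $\sigma$, one has $J(Z)_{ij}=\mu_{ij}Z_{ij}$.
Here $\mu_{ij}$ is the logarithmic mean $(p_i-p_j)/(\log p_i-\log p_j)$, read as $p_i$ when $p_i=p_j$, and $\mu_{ij}\le(p_i+p_j)/2$.
The formula for the derivative of the matrix exponential \cite{Wilcox} gives
\begin{equation}
\dot\rho=b\sigma-J(G)=-J(G-bI),\qquad\varphi''=\sum_{i,j}\mu_{ij}\,|(G-bI)_{ij}|^2. \label{eq_duhamel}
\end{equation}

\begin{lemma}\label{lem_budget}
One has $-\Lambda\le\varphi\le0$ on $[0,\infty)$, and
\[
\int_0^\infty b\du\alpha\le\Lambda,\qquad\int_0^\infty\alpha\varphi''\du\alpha\le\Lambda.
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is non-increasing and $\varphi(0)=0$.
As $\log\rho\ge-\Lambda I$ and $G$ is singular, $e^{\varphi(\alpha)}\ge e^{-\Lambda}\tr e^{-\alpha G}\ge e^{-\Lambda}$.
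Over $[0,t]$, the two integrals equal $-\varphi(t)$ and $t\varphi'(t)-\varphi(t)\le-\varphi(t)$.
\end{proof}

The quantity $t\varphi'(t)-\varphi(t)$ is the relative entropy of $\rho(t)$ with respect to $\rho$, as observed in \cite{LC17}.
The next lemma is the standard comparison of the trace norm with the quantum Fisher information \cite{BC}.

\begin{lemma}\label{lem_fisher}
For Hermitian $Z$, written in an eigenbasis of $\sigma$,
\[
\tn{Z}^2\le\sum_{i,j}\frac{2|Z_{ij}|^2}{p_i+p_j}.
\]
In particular, $\tn{\dot\rho}^2\le\varphi''$.
\end{lemma}

\begin{proof}
Choose a Hermitian unitary $U$ with $\tn Z=\tr(ZU)$.
Apply the Cauchy--Schwarz inequality, noting that $\sum_{i,j}\frac12(p_i+p_j)|U_{ij}|^2=\tr(\sigma U^2)=1$.
The second claim follows from \eqref{eq_duhamel} and $\mu_{ij}\le(p_i+p_j)/2$.
\end{proof}

Both of our lower bounds use the following standard Schur complement limit.

\begin{lemma}\label{lem_schur}
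Let
\[
H_n=\begin{pmatrix}E_n&F_n^H\\F_n&W_n\end{pmatrix}
\]
be Hermitian matrices with fixed block sizes.
Suppose that $\lambda_{\min}(W_n)\to\infty$, $W_n^{-1}F_n\to0$, and $E_n-F_n^HW_n^{-1}F_n\to S$.
Then $\Gb(H_n)\to\Gb(S)\oplus0$.
\end{lemma}

\begin{proof}
Fix $c>0$ with $S+cI>0$.
Then $V_n:=(W_n+cI)^{-1}F_n\to0$.
The Schur complement of $W_n+cI$ in $H_n+cI$ is
\[
E_n-F_n^HW_n^{-1}F_n+cI+c\,(W_n^{-1}F_n)^HV_n,
\]
which tends to $S+cI$.
Thus $H_n+cI>0$ for large $n$, and the block inversion formula gives $(H_n+cI)^{-1}\to(S+cI)^{-1}\oplus0$.
Apply the function $x\mapsto e^{c-1/x}$, extended continuously by $0$ at $x=0$, to obtain $e^{-H_n}\to e^{-S}\oplus0$.
\end{proof}

\subsection{Two Resolvent Inequalities}\label{sec_resolvent}

Fix a parameter $\eta\ge1$, and define the following functions of $\alpha$:
\begin{gather*}
K:=-\log\rho(\alpha)=-\log\rho+\alpha G+\varphi(\alpha)I\ge0,\\
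R:=(K+\eta I)^{-1},\qquad y:=\eta\tr(GR^2).
\end{gather*}
We first bound the speed of the arc in terms of $y$, and then bound an integral of $y$.

\begin{lemma}\label{lem_half}
One has $\tn{J(G)}\le6\sqrt{b\,\tr(G(I+K)^{-2})}$.
\end{lemma}

\begin{proof}
Let $M:=\sigma^{1/2}G(I+K)^{-1}$.
Splitting $G=G^{1/2}G^{1/2}$ gives
\[
\tn M\le\sqrt{b\,\tr(G(I+K)^{-2})}.
\]
Put $M_s:=\sigma^{1/2-s}M\sigma^s$ for $s\in[0,1/2]$, so that $\tn{M_s}\le\tn M$.
Then $J(G)=N+N^H$, where
\[
N:=\int_0^{1/2}\sigma^{1-s}G\sigma^s\du s=\int_0^{1/2}M_s(I+K)\du s.
\]
Since $\partial_sM_s=KM_s-M_sK$, one can rewrite this as
\[
N=M_0-M_{1/4}+\int_0^{1/4}(I+K)M_s\du s+\int_{1/4}^{1/2}M_s(I+K)\du s.
\]
In each integral, $I+K$ is adjacent to a power $\sigma^t$ with $t\ge1/4$, and
\[
\norm{(I+K)\sigma^t}\le\max_{x\ge0}\,(1+x)e^{-x/4}<2.
\]
Therefore $\tn N\le(1+1+\frac12+\frac12)\tn M$.
\end{proof}

\begin{proposition}[Speed of the Arc]\label{prop_speed}
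For all $\alpha\ge0$,
\[
\tn{\dot\rho}\le7e^\eta b+\eta^{-1/2}\min\left\{\sqrt{2\varphi''},\,12\sqrt{by}\right\}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq_duhamel}, $\tn{\dot\rho}\le b+\tn{J(G)}$.
We estimate the last term in two ways.

Considering $x\ge\eta$ and $x<\eta$ separately, one sees that
\[
(1+x)^{-2}\le4(\eta+x)^{-2}+e^{\eta-x},\qquad x\ge0.
\]
Hence $\tr(G(I+K)^{-2})\le4y/\eta+e^\eta b$, and Lemma \ref{lem_half} gives
\[
\tn{J(G)}\le6e^{\eta/2}b+12\sqrt{by/\eta}.
\]

For the second estimate, let $\Pi_n$ be the spectral projection of $K$ for $[n\eta,(n+1)\eta)$.
Put $b_n:=\tr(\Pi_n\sigma G)\ge0$, so that $\sum_nb_n=b$, and let
\[
G_0:=\sum_{|n-n'|\le1}\Pi_nG\Pi_{n'}.
\]
If $|n-n'|\le1$, the eigenvalues of $\sigma$ on the ranges of $\Pi_n$ and $\Pi_{n'}$ differ by a factor of at most $e^{2\eta}$.
Thus, for $s\in[0,1]$,
\[
\tn{\sigma^{1-s}\Pi_nG\Pi_{n'}\sigma^s}\le e^\eta\tn{\sigma^{1/2}\Pi_nG\Pi_{n'}\sigma^{1/2}}\le e^\eta\sqrt{b_nb_{n'}}.
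\]
Summing gives $\tn{J(G_0)}\le3e^\eta b$.

The entry $(G-G_0)_{ij}$ is either $0$ or $G_{ij}$, and it vanishes unless $|\log p_i-\log p_j|\ge\eta$.
In that case $\mu_{ij}\le(p_i+p_j)/\eta$.
By Lemma \ref{lem_fisher} and \eqref{eq_duhamel},
\[
\tn{J(G-G_0)}^2\le\frac2\eta\sum_{i\ne j}\mu_{ij}|G_{ij}|^2\le\frac{2\varphi''}\eta.
\]
So $\tn{J(G)}\le3e^\eta b+\sqrt{2\varphi''/\eta}$, and the proposition follows.
\end{proof}

The next inequality is the key to Statement 2.
It says that $\alpha y$ can be of order one or more only on a set of logarithmic measure $O(d+\Lambda)$, however the eigenvalues of $G$ are spread.

\begin{proposition}[Integrated Resolvent Inequality]\label{prop_riccati}
One has
\[
\int_0^\infty\frac{y}{1+\alpha y}\du\alpha\le2d+\frac{4\Lambda}\eta.
\]
\end{proposition}

\begin{proof}
Define $X:=G^{1/2}RG^{1/2}$ and $Y:=\eta G^{1/2}R^2G^{1/2}$.
Then $y=\tr Y$, and $0\le Y\le X$ because $\eta R\le I$.
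From $\dot K=G-bI$ we get $\dot R=-RGR+bR^2$.
Therefore
\begin{gather}
\dot X=-X^2+bY/\eta\ge-X^2, \label{eq_X}\\
\dot y=-2\tr(XY)+2\eta b\tr(GR^3)\le-2\tr(XY)+2by/\eta. \label{eq_y}
\end{gather}

Let $Z:=(I-\alpha X)_+$.
The function $x\mapsto x_+^2$ is continuously differentiable, and so is $\tr Z^2$.
By \eqref{eq_X},
\[
\frac{\mathrm d}{\mathrm d\alpha}\tr Z^2=-2\tr\bigl(Z(X+\alpha\dot X)\bigr)\le-2\tr\bigl(Z(I-\alpha X)X\bigr)=-2\tr(Z^2X).
\]
Since $\tr Z^2=d$ at $\alpha=0$, it follows that
\begin{equation}
\int_0^\infty\tr(Z^2X)\du\alpha\le\frac d2. \label{eq_Z}
\end{equation}

The scalar inequality $\frac34-x\le(1-x)_+^2$ gives $\frac34I-\alpha X\le Z^2$.
Pairing this with $Y$ yields
\[
\tfrac34y-\alpha\tr(XY)\le\tr(Z^2Y)\le\tr(Z^2X).
\]
Together with \eqref{eq_y}, this implies
\[
\frac{\mathrm d}{\mathrm d\alpha}(\alpha y)\le-\frac y2+2\tr(Z^2X)+\frac{2b}\eta\,\alpha y.
\]
Dividing by $1+\alpha y\ge1$, we obtain
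\[
\frac{\mathrm d}{\mathrm d\alpha}\log(1+\alpha y)+\frac{y}{2(1+\alpha y)}\le2\tr(Z^2X)+\frac{2b}\eta.
\]
The function $\log(1+\alpha y)$ is non-negative and vanishes at $\alpha=0$.
Integrate, and apply \eqref{eq_Z} and Lemma \ref{lem_budget}.
\end{proof}

\subsection{A Replication Principle}\label{sec_replication}

We now show that one arc can imitate a curve $u\mapsto\Gb(Q(u))$, for a matrix polynomial $Q$, on many disjoint intervals.
Let $k\ge4$ be even, let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb C^k$, and define
\[
t_i:=-\cos\frac{i\pi}{k-1},\qquad0\le i\le k-1.
\]

\begin{proposition}[Replication]\label{prop_rep}
Let $Q$ be an even polynomial of degree at most $k-2$ whose coefficients are Hermitian $m\times m$ matrices.
Let $\mathcal U\subset[-1,1]$ be finite, and let $\varepsilon>0$.
There exist Hermitian $mk\times mk$ matrices $\tilde A,\tilde B$ and a number $\delta>0$ such that the intervals $[t_i-\delta,t_i+\delta]$ are disjoint, and
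\[
\tn{\Gb\bigl(\tilde A+(t_i+\delta u)\tilde B\bigr)-e_ie_i^H\otimes\Gb(Q(u))}\le\varepsilon
\]
for all $1\le i\le k-2$ and $u\in\mathcal U$.
\end{proposition}

\begin{proof}
The $t_i$ are the roots of $\omega(t):=(1-t^2)T_{k-1}'(t)$.
By the Chebyshev differential equation, $\omega'=-tT_{k-1}'-(k-1)^2T_{k-1}$.
Hence $|\omega'(t_i)|=(k-1)^2$ for $1\le i\le k-2$, and
\[
w:=\prod_{j\ne i}(t_j-t_i)^2
\]
is the same for all these $i$.
Define
\[
h_i(\alpha):=t_i^2-2t_i\alpha,\qquad\Delta_{ij}(\alpha):=h_j(\alpha)-h_i(\alpha)=(t_j-t_i)(t_i+t_j-2\alpha).
\]
Then $\Delta_{ij}(t_i)=(t_j-t_i)^2$.
Choose $\delta$ so small that the intervals are disjoint, that $\Delta_{ij}>0$ on the $i$-th interval for all $j\ne i$, and that
\begin{equation}
\Bigl\Vert\Gb\Bigl(\frac{w\,Q(u)}{\prod_{j\ne i}\Delta_{ij}(t_i+\delta u)}\Bigr)-\Gb(Q(u))\Bigr\Vert_{\tr}\le\frac\varepsilon2 \label{eq_delta}
\end{equation}
for all $1\le i\le k-2$ and $u\in\mathcal U$.

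The polynomial $\prod_{j\ne i}\Delta_{ij}$ has degree $k-1$ and simple roots $(t_i+t_j)/2$.
At the root $(t_i+t_j)/2$, the factor $\Delta_{il}$ equals $(t_l-t_i)(t_l-t_j)$.
As $\deg Q\le k-2$, partial fractions give
\begin{equation}
\frac{w\,Q((\alpha-t_i)/\delta)}{\prod_{j\ne i}\Delta_{ij}(\alpha)}=\sum_{j\ne i}\frac{C_{ij}}{\Delta_{ij}(\alpha)},\qquad
C_{ij}:=\frac{w\,Q((t_j-t_i)/(2\delta))}{\prod_{l\ne i,j}(t_l-t_i)(t_l-t_j)}. \label{eq_pf}
\end{equation}
Each $C_{ij}$ is Hermitian, and $C_{ij}=C_{ji}$ because $Q$ is even.
This symmetry lets a single matrix serve all the intervals.

Choose $\nu$ with $C_{ij}\le\nu I$ for all $i\ne j$.
Let $V$ be the Hermitian block matrix with $V_{ii}=0$ and $V_{ij}=(\nu I-C_{ij})^{1/2}$ for $i\ne j$.
For $\theta>0$, the matrix
\[
H_\theta(\alpha):=\theta^2\diag(h_0(\alpha),\dots,h_{k-1}(\alpha))\otimes I+\theta V
\]
is affine in $\alpha$.
Fix $\alpha=t_i+\delta u$, and apply Lemma \ref{lem_schur} to $H_\theta(\alpha)-\theta^2h_i(\alpha)I$ as $\theta\to\infty$, with the $i$-th block in the role of $E$.
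Here
\[
E=0,\qquad F=\theta(V_{ji})_{j\ne i},\qquad W=\theta^2\diag(\Delta_{ij}(\alpha))_{j\ne i}\otimes I+O(\theta).
\]
The hypotheses of the lemma hold with
\[
S=-\sum_{j\ne i}\frac{V_{ij}^2}{\Delta_{ij}(\alpha)}=\sum_{j\ne i}\frac{C_{ij}}{\Delta_{ij}(\alpha)}-\sum_{j\ne i}\frac{\nu}{\Delta_{ij}(\alpha)}\,I.
\]
Multiples of $I$ do not affect $\Gb$.
By \eqref{eq_pf} and \eqref{eq_delta}, it suffices to take $\tilde A+\alpha\tilde B=H_\theta(\alpha)$ for a large $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}\label{sec_main}

\paragraph{Proof of Statement 1}
In a common eigenbasis, let $\gamma_i\ge0$ be the eigenvalues of $G$.
Then $p_i(\alpha)=p_i(0)e^{-\alpha\gamma_i-\varphi(\alpha)}$, so
\[
\sum_i|\dot p_i|=\sum_ip_i|\gamma_i-b|\le2b.
\]
Lemma \ref{lem_budget} gives $\ell\le2\Lambda$.
Since $\varphi$ is convex, each $p_i$ is log-concave and hence unimodal.
Its total variation is at most $2-p_i(0)-p_i(\infty)$.
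Summing over $i$ gives $\ell\le2d-2$.

\paragraph{Proof of Statement 2: the upper bound}
The minimum of two numbers is at most any weighted average of them.
With weights proportional to $\alpha y$ and $1$, this gives
\begin{equation}
\min\{2\varphi'',144by\}\le(2\alpha\varphi''+144b)\,\frac y{1+\alpha y}. \label{eq_average}
\end{equation}
Integrate Proposition \ref{prop_speed}.
By \eqref{eq_average}, the Cauchy--Schwarz inequality, Lemma \ref{lem_budget}, and Proposition \ref{prop_riccati},
\[
\ell\le7e^\eta\Lambda+\sqrt{\frac{146\Lambda(2d+4\Lambda/\eta)}\eta}\le7e^\eta\Lambda+30\sqrt{\frac{d\Lambda}\eta},
\]
where the last step uses $\Lambda\le d$ and $\eta\ge1$.
Choose $\eta:=1+\frac14\log(d/\Lambda)$.
Then $\sqrt\eta\le\eta\le(d/\Lambda)^{1/4}$, so
\[
e^\eta\Lambda=e\,(d/\Lambda)^{-1/4}\sqrt{d\Lambda}\le e\sqrt{d\Lambda/\eta}.
\]
Hence $\ell\le50\sqrt{d\Lambda/\eta}$.
It remains to note that $\eta\ge\frac14\log(2d/\Lambda)$.

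\paragraph{Proof of Statement 2: the lower bound}
We use a gradient whose eigenvalues are so widely separated that it deletes the coordinates one at a time.

\begin{lemma}\label{lem_flag}
Let $A$ be Hermitian, and let $A_j$ be obtained by deleting its first $j$ rows and columns.
Put $\sigma_j:=0\oplus\Gb(A_j)\in\mathcal D$.
Then
\[
\sup_G\,\ell(\Gb(A),G)\ge\sum_{j=1}^{d-1}\tn{\sigma_j-\sigma_{j-1}}.
\]
\end{lemma}

\begin{proof}
Take $G=\diag(\theta^{-2},\theta^{-4},\dots,\theta^{-2d})$ and $\alpha_j=\theta^{2j+1}$.
As $\theta\to\infty$, the $i$-th diagonal entry of $\alpha_jG$ tends to $\infty$ for $i\le j$, and to $0$ for $i>j$.
By Lemma \ref{lem_schur}, $\Gb(A+\alpha_jG)\to\sigma_j$ for $0\le j\le d-1$.
\end{proof}

The assumptions imply $8\le\Lambda\le d$.
Set
\[
n:=\lfloor\Lambda/4\rfloor,\qquad m:=\lfloor d/n\rfloor-1\ge3,\qquad r:=d-n(m+1),\qquad a:=2+\log m>3.
\]
Let $\psi\in\mathbb R^{m+1}$ be the unit vector whose first $m$ entries are $(am)^{-1/2}$ and whose last entry is $(1-1/a)^{1/2}$.
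Define
\[
A:=nI_r\oplus\bigoplus_{t=1}^n\bigl(tI_{m+1}-a\psi\psi^H\bigr).
\]
The $t$-th block contributes $e^{-t}(m+e^a)=e^{-t}(1+e^2)m$ to $\tr e^{-A}$.
Hence $\tr e^{-A}\le r+5m\le5d$.
Since $\lambda_{\max}(A)=n$, the matrix $\Gb(A)$ is admissible:
\[
-\log\lambda_{\min}(\Gb(A))\le n+\log d+\log5\le\frac\Lambda4+\frac\Lambda2+2\le\Lambda.
\]

Consider an index $j$ that is one of the first $m$ coordinates of the $t$-th block, and let $j'$ be the last coordinate of that block.
In $A_{j-1}$, all earlier blocks have been deleted.
What remains of $\psi$ in the $t$-th block is a vector $\chi$ with $s:=\chi^H\chi\in[1-1/a,1]$.
The corresponding block of $\exp(-A_{j-1})$ is
\[
e^{-t}\Bigl(I+\frac{e^{as}-1}s\,\chi\chi^H\Bigr),\qquad\text{where}\quad\frac{e^{as}-1}s\ge em-1\ge2m.
\]
Moreover,
\[
\tr\exp(-A_{j-1})\le(1+e^2)m\sum_{t'\ge t}e^{-t'}\le14me^{-t}.
\]
Therefore
\[
(\sigma_{j-1})_{jj'}\ge\frac17\sqrt{\frac{1-1/a}{am}}\ge\frac1{9\sqrt{am}},\qquad(\sigma_j)_{jj'}=0.
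\]
The trace norm of a Hermitian matrix is at least twice the modulus of any off-diagonal entry.
There are $nm$ such indices $j$, so Lemma \ref{lem_flag} gives
\[
L(d,\Lambda)\ge\frac29\sqrt{\frac{n^2m}a}.
\]
Finally, $n\ge\Lambda/8$, $nm\ge d-2n\ge d/2$, and $a\le2+\log(8d/\Lambda)\le6\log(2d/\Lambda)$.
The claim follows, because $2/(9\sqrt{96})>1/50$.

\paragraph{Proof of Statement 3}
Take $\eta=1$, so that $R=(I+K)^{-1}$.
Since $e^{-x}\le4(1+x)^{-2}$ for $x\ge0$, one has $b\le4y$, and so $b\le2\sqrt{by}$.
By \eqref{eq_duhamel} and Lemma \ref{lem_half}, $\tn{\dot\rho}\le8\sqrt{by}$.
Combining this with Lemma \ref{lem_fisher} as in \eqref{eq_average} gives
\[
\tn{\dot\rho}^2\le(\alpha\varphi''+64b)\,\frac y{1+\alpha y},\qquad\text{so}\qquad\ell^2\le65\Lambda\int_0^\infty\frac y{1+\alpha y}\du\alpha.
\]

By Lemma \ref{lem_budget}, $R^{-1}-\alpha G=(1+\varphi)I-\log\rho$ has norm at most $1+\Lambda$.
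Hence $\norm{\alpha RG}\le c:=2+\Lambda$.
If $v$ is a unit eigenvector of $G$ with eigenvalue $\gamma>0$, then $\norm{Rv}\le\min\{1,c/(\alpha\gamma)\}$.
Summing over the positive eigenvalues $\gamma_j$ of $G$, we get
\[
\frac{\alpha y}{1+\alpha y}\le\min\{1,\alpha y\}\le\sum_j\min\Bigl\{1,\alpha\gamma_j,\frac{c^2}{\alpha\gamma_j}\Bigr\}.
\]
Each summand has integral $2+2\log c$ against $\mathrm d\alpha/\alpha$.
As $c\ge2+\log2$, it follows that $\ell^2\le130\,d\Lambda(1+\log c)\le17^2\,d\Lambda\log c$.

\paragraph{Proof of Statement 4}
Being a supremum of polygon lengths, $\ell$ is lower semi-continuous in $\rho$.
We may therefore assume that $\rho$ has distinct eigenvalues.
The discriminant of the characteristic polynomial of $H(\alpha):=\log\rho-\alpha G$ is then a non-zero polynomial in $\alpha$.
Let $\Omega$ be $(0,\infty)$ with its finitely many roots removed.
On $\Omega$, the eigenvalues $\lambda_1>\dots>\lambda_d$ of $H(\alpha)$ and their projections $P_i$ are smooth.

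Write $\rho(\alpha)=\sum_ip_iP_i$.
Since $\sum_i\dot P_i=0$, one has $\dot\rho=\sum_i\dot p_iP_i+\sum_i(p_i-\frac12)\dot P_i$.
Each $\dot P_i$ has rank at most two, so
\begin{equation}
\tn{\dot\rho}\le\sum_i|\dot p_i|+\frac1{\sqrt2}\sum_i\norm{\dot P_i}_F. \label{eq_split}
\end{equation}
We integrate the two sums separately.

For $i<j$, let $\delta_{ij}:=\lambda_i-\lambda_j$.
One has $\dot p_i=\sum_jp_ip_j(\dot\lambda_i-\dot\lambda_j)$ and
\[
p_ip_j\le\frac{p_ip_j}{(p_i+p_j)^2}=\frac1{4\cosh^2(\delta_{ij}/2)}.
\]
Consequently,
\[
\sum_i|\dot p_i|\le\sum_{i<j}\Bigl|\frac{\mathrm d}{\mathrm d\alpha}\tanh\frac{\delta_{ij}}2\Bigr|.
\]
Let $c>0$ differ from all $\delta_{ij}(0)$.
The function
\[
\det\bigl(cI-H(\alpha)\otimes I+I\otimes H(\alpha)\bigr)=c^d\prod_{i<j}\bigl(c^2-\delta_{ij}(\alpha)^2\bigr)
\]
is a non-zero polynomial in $\alpha$.
It is $O(|\alpha|^{d(d-1)})$ at infinity, so its degree is at most $d(d-1)$.
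Counting roots with multiplicity, at most $d(d-1)$ triples $(\alpha,i,j)$ with $\alpha\in\Omega$ satisfy $\delta_{ij}(\alpha)=c$.
The total variation of a smooth function is the integral of its number of preimages, and $\tanh(\delta_{ij}/2)$ takes values in $(0,1)$.
Therefore $\int_\Omega\sum_i|\dot p_i|\le d(d-1)$.

Each $P_i$ moves on the Frobenius unit sphere of the real space of Hermitian matrices.
The spherical Crofton formula \cite{Santalo} states that the length of a smooth curve on a unit sphere is $\pi$ times its expected number of intersections with a uniformly random hyperplane through the origin.
Almost every Hermitian $M$ satisfies $\ip{M,P_i(0)}\ne0$ for all $i$.
For such an $M$, consider
\[
q(\alpha,\lambda):=\det(\lambda I-H(\alpha)),\qquad q_M(\alpha,\lambda):=\tr\bigl(M\adj(\lambda I-H(\alpha))\bigr).
\]
These polynomials have total degrees $d$ and at most $d-1$, and
\[
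q_M(\alpha,\lambda_i)=\ip{M,P_i}\prod_{j\ne i}(\lambda_i-\lambda_j).
\]
Since $q$ is monic in $\lambda$, a non-constant common factor would give a common root of $q(0,\cdot)$ and $q_M(0,\cdot)$.
Our choice of $M$ excludes this.
By B\'ezout's theorem, $q$ and $q_M$ have at most $d(d-1)$ common zeros.
So at most $d(d-1)$ pairs $(\alpha,i)$ with $\alpha\in\Omega$ satisfy $\ip{M,P_i(\alpha)}=0$.
Hence $\int_\Omega\sum_i\norm{\dot P_i}_F\le\pi d(d-1)$, and the statement follows from \eqref{eq_split}.

\paragraph{Proof of Statement 5}
We first show that
\begin{equation}
L(mk)\ge(k-2)^2L(m)\qquad\text{for all even }k\ge4. \label{eq_super}
\end{equation}
Take an arc $\beta\mapsto\Gb(A+\beta B)$ in dimension $m$, and an inscribed polygon with parameters $0=\beta_0<\dots<\beta_p$ and length $\ell_0$.
Define
\[
\beta(u):=\frac{\beta_p}2\bigl(1+T_{k-2}(u)\bigr),\qquad Q(u):=A+\beta(u)B.
\]
The polynomial $Q$ is even and has degree at most $k-2$.
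The interval $[-1,1]$ splits into $k-2$ pieces, each of which $\beta(\cdot)$ maps monotonically onto $[0,\beta_p]$.
Let $\mathcal U\subset[-1,1]$ be the preimage of $\{\beta_0,\dots,\beta_p\}$.
The points $\Gb(Q(u))$, $u\in\mathcal U$, taken in order, form a polygon of length $(k-2)\ell_0$.

Proposition \ref{prop_rep} gives an arc in dimension $mk$ that follows an isometric copy of this polygon on each of $k-2$ disjoint intervals, with error at most $\varepsilon$ at every vertex.
Letting $\varepsilon\to0$ gives $L(mk)\ge(k-2)^2\ell_0$, which proves \eqref{eq_super}.

Next, $L$ is non-decreasing in $d$, because $\Gb((A+\alpha B)\oplus\theta)\to\Gb(A+\alpha B)\oplus0$ as $\theta\to\infty$.
For $d\ge4m$, let $k$ be the largest even integer with $mk\le d$.
Then \eqref{eq_super} gives $L(d)\ge(d/m-4)^2L(m)$.
It follows that
\[
\liminf_{d\to\infty}\frac{L(d)}{d^2}\ge\sup_{m\ge2}\frac{L(m)}{m^2}\ge\limsup_{d\to\infty}\frac{L(d)}{d^2}.
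\]
The supremum is finite by Statement 4.

Finally, as $\theta\to\infty$,
\[
\Gb\bigl(\theta(\sigma_x+\alpha\sigma_z)\bigr)\to\frac12\Bigl(I-\frac{\sigma_x+\alpha\sigma_z}{\sqrt{1+\alpha^2}}\Bigr).
\]
The limit curve has trace-norm speed $1/(1+\alpha^2)$, and so has length $\pi$ over $\alpha\in\mathbb R$.
Each of its inscribed polygons is a limit of polygons inscribed in search arcs.
Thus $L(2)\ge\pi$ and $\kappa\ge\pi/4$. \qed

\section{An Application: Line Search in Quantum State Tomography}\label{sec_qst}

The motivating example in \cite{LC17} is maximum-likelihood quantum state tomography \cite{Hradil}.
Its loss is $-\frac1n\sum_{i=1}^n\log\tr(M_i\sigma)$, where $0\le M_i\le I$ are the observed measurement operators.
Proposition \ref{prop_rep} shows that three observations already suffice for a highly oscillatory line search problem.

\begin{corollary}
Let $k\ge4$ be even, $d=2k$, and $\tau\in(0,1)$.
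There exist matrices $0\le M_1,M_2,M_3\le I$ and a non-singular $\rho\in\mathcal D$ such that the following hold for $f(\sigma)=-\frac13\sum_{i=1}^3\log\tr(M_i\sigma)$ and $G=f'(\rho)$.
\begin{enumerate}
\item The set of $\alpha\ge0$ satisfying \eqref{eq_armijo} has at least $(k-2)^2$ connected components.
\item The function $\alpha\mapsto f(\rho(\alpha))$ has at least $(k-2)^2-1$ local minimizers.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop_rep} with $m=2$, $Q(u)=T_{k-2}(u)\sigma_z$, and $\varepsilon=0.05$, where $\mathcal U$ consists of the $k-1$ points at which $|T_{k-2}|=1$.
By adding a multiple of $I$, we may assume $\tilde B\ge0$.
Let $M_1:=I\otimes\diag(1,0)$ and $M_2:=I-M_1$, and write $x(\sigma):=\tr(M_1\sigma)$.

Call $\sigma$ \emph{balanced} if $x(\sigma)=1/2$, and \emph{biased} if $|x(\sigma)-1/2|\ge0.3$.
On each of the $k-2$ intervals of Proposition \ref{prop_rep}, the value of $x$ along $\Gb(\tilde A+\alpha\tilde B)$ alternates between values below $0.2$ and above $0.8$ at $k-1$ points.
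The curve therefore contains $(k-2)^2$ balanced points, each followed by a biased point before the next one occurs.
Let $\rho$ be the first of these balanced points.

Put $M_3:=I-\xi\tilde B$ for a small $\xi>0$.
Since $\rho$ is balanced,
\[
f'(\rho)=-\frac13\Bigl(2I+\frac{I-\xi\tilde B}{1-\xi\ip{\tilde B,\rho}}\Bigr).
\]
Up to a multiple of $I$, this is a positive multiple of $\tilde B$.
So for every small $\xi$, the search arc is the part of our curve that starts at $\rho$, with an affine change of parameter.
For $\sigma$ on the arc, define
\[
z:=\frac{\xi\ip{\tilde B,\rho-\sigma}}{1-\xi\ip{\tilde B,\rho}}.
\]
One has $z\ge0$ by the convexity of $\varphi$, and $z=O(\xi)$ uniformly in $\sigma$.
With $x=x(\sigma)$, direct substitution gives
\[
3\bigl(f(\sigma)-f(\rho)\bigr)=-\log\bigl(4x(1-x)\bigr)-\log(1+z),\qquad3\ip{f'(\rho),\sigma-\rho}=-z.
\]
For small $\xi$, one has $\log(1+z)\ge\tau z$, so \eqref{eq_armijo} holds at every balanced point, and there $f(\sigma)\le f(\rho)$.
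At a biased point, $4x(1-x)\le0.64$, so $f(\sigma)\ge f(\rho)+0.1$ for small $\xi$, and \eqref{eq_armijo} fails.
Both claims follow from the interlacing of the balanced and biased points.
\end{proof}

Along a commutative arc, a function $\tr(M\rho(\alpha))-1/2$ is a positive multiple of a sum of at most $d$ real exponentials.
It therefore vanishes identically or has at most $d-1$ zeros, in contrast with the $(d/2-2)^2$ zeros used above.
The corollary does not prevent backtracking from terminating.
It shows that a line search cannot rely on unimodality, or on the accepted step sizes forming a few intervals.

\section{A Historical Remark}\label{sec_history}

The closest results that we know concern the length of a path of ground states, which governs the cost of eigenpath traversal in quantum computing \cite{BKS}.
For a linear family of Hamiltonians $H(s)$, $0\le s\le1$, with spectral gap at least $\Delta$, Chiang, Xu, and Somma \cite{CXS} bounded this length by $O((\norm{H'}/\Delta)^{1/2})$.
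Han and Choi \cite{HC} recently gave bounds in terms of the whole gap profile.
For classical Gibbs distributions, \v Stefankovi\v c, Vempala, and Vigoda \cite{SVV} used the convexity of the log-partition function to construct short cooling schedules.
Our use of the Cauchy--Schwarz inequality against $\varphi''$ is in the spirit of \cite{CXS,SVV}.
Theorem \ref{thm_main} differs from these results in that it covers non-commuting mixed states, requires no gap, and gives matching orders in the dimension.

Lotidis, Mertikopoulos, and Bambos \cite{LMB} split matrix exponential dynamics into the motions of the eigenvalues and of the eigenvectors, as we do in \eqref{eq_split}.
Su, Vlatakis-Gkaragkounis, and Xiong \cite{SVX} showed that the motion of the eigenvectors can slow down the convergence of optimistic matrix multiplicative weights, already for one qubit per player.

Several of our tools have well-known precedents.
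Dedieu, Malajovich, and Shub \cite{DMS} combined integral geometry with a B\'ezout count to bound the average curvature of the central path, and Statement 4 follows that pattern.
Traces of resolvents serve as potential functions in the barrier method of Batson, Spielman, and Srivastava \cite{BSS}.
Producing a prescribed effective Hamiltonian at second order, as in Proposition \ref{prop_rep}, is the idea of the perturbation gadgets of Kempe, Kitaev, and Regev \cite{KKR}.
We are not aware of an earlier determination of the worst-case length of the arc \eqref{eq_arc}, with or without a bound on the conditioning.

\end{document}
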